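# Differential Privacy for All-Pairs Absorption Probabilities of Markov Chains Using the Shortcut Mechanism

Claude

*Autonomous unpublished manuscript*

Abstract— **A private model of a Markov chain should predict where the chain goes from every initial state, however long the chain runs. We show that this costs only a polylogarithmic factor more than privatizing one transition probability. We protect changes to two entries of one row by factors in $[e^{-b},e^{b}]$, and we treat the support as public. For any $n$-state absorbing chain with a public stopping set, our $(\epsilon,\delta)$-differentially private mechanism releases all absorption probabilities with relative error $\alpha=O\big((b/\epsilon)\log^{17}(n/\delta\beta\zeta)\big)$ plus additive error $\zeta$, with probability $1-\beta$, provided $\alpha\le1$. It takes time polynomial in $n$, $1/\zeta$ and $\log(1/\delta\beta)$, and it needs no reversibility or mixing assumption. Hence, for a fixed discount factor, one release evaluates every reward from every state, with normalized error independent of that factor. By a final step that is not known to be efficient, we also release one stochastic matrix that is accurate for all discount factors up to a given horizon, at a cost polylogarithmic in the horizon. In contrast, mechanisms that privatize rows separately have worst-case error $\Omega(\min\{1,b\sqrt n\})$.**

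## I. Introduction

Markov chains are fitted to sensitive records of travel, browsing and energy use, and they are then shared with analysts. An analyst may ask where a trip from a given street ends, or how much reward is collected from a given state. The initial state and the reward are usually chosen after the model is published, so one private release has to serve all such choices.

Fallin et al. [1] posed the problem of concealing the entries of a stochastic matrix while keeping analyses of the chain accurate. Their Matrix Dirichlet Mechanism applies the mechanism of [2] to each row. They bound the error in the stationary distribution by a multiple of the norm of the fundamental matrix, which can be exponentially large in the number of states. Later work on chains estimated from counts has a bound with the same factor [3]. Private learning of transition matrices has been studied in row-wise error [4], and Dirichlet noise has been used in policy synthesis [5]. Under other adjacency relations, there are mechanisms for the personalized PageRank of one source [6] and for hitting times of undirected graphs [7].

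In this paper, we ask for the long-run behavior from all initial states at once. There are two obstacles. Noise added to the transitions is amplified when the chain revisits states many times. Noise added to the answers must be large, because one transition can affect a constant fraction of the roughly $n^2$ answers. Even an optimal mechanism for one initial state loses a factor $\sqrt n$ when it is composed over all of them. For the analogous problem of all-pairs shortest distances, a polynomial loss is unavoidable: the error is $\tilde\Omega(n^{1/4})$ [8], and a recent upper bound is $n^{1/3+o(1)}$ [9]. We show that for Markov chains the loss is polylogarithmic, once an inverse-polynomial additive error is allowed.

Our contributions are as follows. They use the adjacency relation of Definition 1, and the upper bounds require $b/\epsilon$ to be below an inverse polylogarithm.

- We develop the Shortcut Mechanism, which releases all absorption probabilities for a public stopping set with relative error $(b/\epsilon)\cdot\mathrm{polylog}$ and a small additive error (Theorem 1).
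- We deduce the same guarantee for the discounted resolvent, with no dependence on the fixed discount factor (Corollary 1).
- We release, without a bound on running time, one stochastic matrix that is accurate for all discount factors up to a given horizon (Theorem 2).
- We show that error of order $b/\epsilon$ is necessary, and that row-wise mechanisms need error of order $\min\{1,b\sqrt n\}$ (Theorem 3).

The main idea is to change the representation of the chain before adding noise. We surround each state by a region, and we let the chain jump straight to its exit from that region. Every absorbing chain admits regions of polylogarithmic overlap for which the jumping chain visits each state at most twice in expectation. Small overlap makes the exit distributions cheap to release. Few visits prevent unbiased noise from accumulating.

Several ingredients have precedents. Such jumps go back to the walk on spheres [10], and shortcuts with small overlap are used to sample spanning trees of undirected graphs [11], [12]. The subroutine of Section III is in the spirit of the binary tree mechanism [13] and of the private selection of influential edges in [9].

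The rest of the paper proceeds as follows. Section II gives background and states the problems. Section III privately solves one linear system. Section IV presents the Shortcut Mechanism, and Section V uses it to release a stochastic matrix. Section VI proves lower bounds, and Section VII concludes.

Notation: Let $[n]=\{1,\dots,n\}$. We write $x\approx_a y$ if $e^{-a}y\le x\le e^ay$ entrywise. For matrices, $\|\cdot\|_\infty$ is the maximum absolute row sum. Logarithms are natural unless marked, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $C\cup v$ for $C\cup\{v\}$. Running times count exact arithmetic and sampling operations.

## II. Background and Problem Statements

### A. Markov Chains

Let $P$ be an $n\times n$ stochastic matrix with $n\ge2$. Let $\mathbb P_i$ be the law of its chain $X$ started at $i$, and let $\tau_C=\min\{k\ge0:X_k\in C\}$. A *stopping set* is a set $F\subseteq[n]$ that can be reached from every state. The *absorption matrix* is

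$$H(i,j)=\mathbb P_i[X_{\tau_F}=j],\qquad i\in[n],\ j\in F.$$

For $\gamma\in[0,1)$, the *discounted resolvent* is the stochastic matrix $R_\gamma(P)=(1-\gamma)(I-\gamma P)^{-1}$. Its rows are the personalized PageRank vectors, and $R_\gamma(P)f$ is the normalized value function of a reward $f$. If $P$ is irreducible with stationary distribution $\pi$, we set $\Pi=\mathbb 1\pi^T$. The fundamental matrix is $Z=(I-P+\Pi)^{-1}$.

### B. Differential Privacy

**Definition 1** (Adjacency). Stochastic matrices $P$ and $P'$ are $b$-adjacent if they differ in at most two entries, both in one row, and $P'\approx_bP$. ◊

**Definition 2** (Differential Privacy [14]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(P)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(P')\in E]+\delta$ for all adjacent $P,P'$ and all measurable $E$. ◊

In [1], two entries of a row, each at least $\eta$, change by at most $b_0$ in 1-norm. Definition 1 covers this with $b=b_0/(2\eta)$. The relation printed in [1] lets all rows change together, but the parallel composition argument used there applies when one row changes. We treat several rows in Remark 1. Adjacent matrices have the same support, which is therefore not protected.

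**Lemma 1** (Composition and Group Privacy [14]). An adaptive composition of $k$ mechanisms that are each $(\epsilon_0,\delta_0)$-differentially private is $(k\epsilon_0,k\delta_0)$-differentially private. If $\epsilon_0\le1$ and $\delta'\in(0,1)$, it is also

$$\big(\epsilon_0\sqrt{2k\log(1/\delta')}+2k\epsilon_0^2,\ k\delta_0+\delta'\big)\text{-differentially private.}$$

On inputs joined by $k$ adjacent steps, one such mechanism satisfies the inequality of Definition 2 with parameters $(k\epsilon_0,ke^{k\epsilon_0}\delta_0)$. □

We also need an entrywise perturbation bound of the kind proved in [15].

**Lemma 2.** For $U\subseteq[n]\setminus F$, let $w_U(i,j)$ be the total probability of the paths of positive length from $i$ to $j$ whose intermediate states lie in $U$. If $P$ and $P'$ are $b$-adjacent, then $w'_U\approx_{4b}w_U$.

*Proof.* Let $G_U=(I-P_{UU})^{-1}$, extended by zeros, so that $w_U=P+PG_UP$. It suffices to show $G'_U\approx_{2b}G_U$. Let $d$ be the changed row. If $d\notin U$, then $G_U$ does not change. Otherwise, splitting paths at their visits to $d$ gives

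$$G_U(i,j)=G_{U\setminus d}(i,j)+\mathbb P_i[\tau_d<\tau_{U^c}]\,\frac{\mathbb 1\{j=d\}+\sum_kP_{dk}G_{U\setminus d}(k,j)}{\sum_kP_{dk}\,\mathbb P_k[\tau_{U^c}<\tau_d]}.$$

Row $d$ enters only through the displayed factors $P_{dk}$. □

### C. Problem Statements

**Problem 1.** *Privately release the whole absorption matrix, with error independent of the time to absorption and polylogarithmic in $n$.*

**Problem 2.** *Privately release one stochastic matrix that is accurate for all initial states, all rewards, and all discount factors up to a given horizon.*

**Problem 3.** *Determine whether these errors are necessary, and whether row-wise perturbation can attain them.*

## III. Private Solution of One Linear System

This section builds a subroutine that gives an unbiased private estimate of one vector. It also orders the states in a way that Section IV needs.

### A. Pinning Mechanism

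Let $W$ be a non-negative matrix indexed by a finite set $V$. The weight of a path is the product of its entries of $W$. For $u\in C\subseteq V$, let $K_C(j,u)$ be the total weight of the paths from $j$ to $u$ that meet $C$ only at their final step. In particular, $K_C(j,u)=\mathbb 1\{j=u\}$ for $j\in C$.

**Definition 3** (Positive System). A positive system is a tuple $(V,W,C_0,y)$, with $C_0\subseteq V$ and positive values $(y_u)_{u\in C_0}$, whose *solution* $x_j=\sum_{u\in C_0}K_{C_0}(j,u)y_u$ is finite and positive for all $j$. Two systems with the same $V,C_0,y$ are *$\Delta$-close* if their matrices differ in at most two rows and $K'_C\approx_\Delta K_C$ for all $C\supseteq C_0$. ◊

Splitting paths at their first visit to $C\supseteq C_0$ gives

$$x_j=\sum_{u\in C}K_C(j,u)x_u.\tag{1}$$

The *associated chain* moves from $j\notin C_0$ to $k$ with probability $W_{jk}x_k/x_j$. It reaches $C_0$ almost surely. For $v\notin C$, it hits $v$ before $C$ with probability $K_{C\cup v}(j,v)x_v/x_j$. All these quantities can be computed by matrix inversion.

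**Assumption 1.** The integer $A\ge100$ satisfies $N:=|V|\le2^{A/4}$, and $0<a\le1/(4A)$. ◊

Set $T=A^2$, $M=250A$, $\sigma=a/(4AT)$ and $s_t=2^{A/2-t/A}$.

**Definition 4** (Pinning Mechanism). For $t=1,\dots,T$, do the following.

1. Compute the solution $x^t$ of $(V,W,C_{t-1},y)$. For $v\notin C_{t-1}$, let
$$h_t(j,v)=K_{C_{t-1}\cup v}(j,v)\frac{x^t_v}{x^t_j},\qquad \mu_t(v)=\sum_jh_t(j,v),\qquad q_t(v)=\tfrac12\min\Big\{1,\Big(\frac{\mu_t(v)}{s_t}\Big)^A\Big\},$$
except that $q_T(v)=1$. All three are zero for $v\in C_{t-1}$.
2. Form a batch $S_t$ by including each $v$ independently with probability $q_t(v)$. Set $C_t=C_{t-1}\cup S_t$.
3. For $v\in S_t$, set $y_v=x_v^te^{\xi_v}/\mathrm E[e^{\xi_v}]$. The $\xi_v$ are independent, with density proportional to $e^{-|\xi|/\sigma}$ on $[-2A\sigma,2A\sigma]$.

The output consists of the batches and the vector $y$. ◊

In words, $\mu_t(v)$ measures how many coordinates $v$ still influences, and the most influential vertices are fixed at noisy values first.

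**Lemma 3.** Under Assumption 1, $\mathrm E[y]=x$. Moreover, $y\approx_ax$ and $x^t\approx_ax$ always hold.

*Proof.* Put $x^{T+1}=y$. By (1), $x^t_j=\sum_{u\in C_t}K_{C_t}(j,u)x^t_u$, and $x_j^{t+1}$ is the same sum with $y_u$ in place of $x_u^t$. Given the earlier rounds and $S_t$, each ratio $y_u/x^t_u$ has mean one and lies in $[e^{-a/T},e^{a/T}]$. Induct from $x^1=x$. □

### B. Computing δ

In this subsection, $\mathbb P_j$ and $\mathrm E_j$ refer to an independent trajectory of the associated chain of the original system, with the output held fixed. Let

$$\bar h_t(j,v)=\mathbb P_j[\tau_v<\tau_{C_{t-1}}],\qquad \bar\mu_t(v)=\sum_j\bar h_t(j,v).$$

Call $v$ *light* in round $t$ if $\mu_t(v)<s_t/2$.

**Lemma 4.** Under Assumption 1, the following hold together with probability at least $1-2^{-A/2}$.

(i) $\mu_t(v)\le4s_t$ for all $t$ and $v$, and $S_T=\emptyset$.

(ii) No vertex is selected while it is light, and all $|\xi_v|\le A\sigma$.

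(iii) For all $t<T$ and $z\in V$, each $\omega\in\{q_t,\mathbb 1_{S_t}\}$, and each $h\in\{h_t,\bar h_t\}$,

$$\sum_v\omega(v)h(z,v)\le M,\qquad\sum_v\omega(v)h(v,z)\le M.\tag{2}$$

*Proof.* Lemma 3 gives $h_t\approx_{2a}\bar h_t$, and $e^{2a}<1.01$. Since $\bar\mu_t$ is non-increasing in $t$, we have $\mu_t\le e^{1/A}\mu_{t'}$ for $t'<t$. Hence

$$q_t\le 2e\,q_{t-1}\le6q_{t-1}\qquad(2\le t<T).\tag{3}$$

If $\mu_t(v)>4s_t$, then $t>A$, because $\mu_t(v)\le N$. In each of the previous $A$ rounds $t'$, we had $\mu_{t'}(v)\ge2s_t\ge s_{t'}$. So $v$ was passed over $A$ times with selection probability $1/2$, which has probability at most $2^{-A}$. A vertex $v\notin C_{T-1}$ has $\mu_T(v)\ge1>4s_T$, so the first claim of (i) implies the second.

For $t<T$, a light vertex has $q_t(v)\le2^{-A}$. Also, $\mathbb P[|\xi_v|>A\sigma]\le e^{-A}$. This deals with (ii).

For (iii), define the load of a trajectory in round $t<T$ as

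$$\Lambda_t=\sum_vq_t(v)\mathbb 1\{\tau_v<\tau_{C_{t-1}}\}.$$

We have $\Lambda_1\le1$, since all vertices are light in round one. For $t\ge2$, fix the trajectory and the first $t-2$ rounds. List the distinct vertices visited before $C_{t-2}$ in order of first visit. If $\Lambda_t>12A$, then by (3) the list has a prefix of $q_{t-1}$-weight above $2A$ that misses $S_{t-1}$. The shortest prefix of such weight is missed with probability at most $e^{-2A}$. Average over the trajectory and apply Markov's inequality. For each $t$ and $j$, except with probability $e^{-A}$, the output satisfies

$$\mathbb P_j[\Lambda_t>12A]\le e^{-A}.\tag{4}$$

Suppose that (i) holds, and that (4) holds for all $t<T$ and $j$. Since $\Lambda_t\le N$,

$$\sum_vq_t(v)\bar h_t(z,v)=\mathrm E_z[\Lambda_t]\le13A.$$

For $z\notin C_{t-1}$ we have $\bar\mu_t(z)\ge1$, and the strong Markov property gives

$$\sum_vq_t(v)\bar\mu_t(v)\bar h_t(v,z)\le\sum_j\mathrm E_j\big[\Lambda_t\mathbb 1\{\tau_z<\tau_{C_{t-1}}\}\big]\le12A\bar\mu_t(z)+N^2e^{-A}\le13A\bar\mu_t(z).$$

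If $v$ is not light, then $\bar\mu_t(z)\le8.2\,\bar\mu_t(v)$ by (i). The light vertices have total $q_t$-weight at most one. Therefore $\sum_vq_t(v)\bar h_t(v,z)\le110A$. This sum is zero for $z\in C_{t-1}$.

Finally, let $f:V\to[0,1]$ be determined by the first $t-1$ rounds. Given those rounds, $\exp(\sum_{v\in S_t}f(v))$ has mean at most $\exp(2\sum_vq_t(v)f(v))$. So $\sum_{v\in S_t}f(v)\le2\sum_vq_t(v)f(v)+A$, except with probability $e^{-A}$. Apply this to $\bar h_t(z,\cdot)$ and $\bar h_t(\cdot,z)$. We obtain (2), since $1.01\cdot221A\le M$.

The total failure probability is at most $6TN2^{-A}\le2^{-A/2}$. □

### C. Computing ε

**Lemma 5.** There is an absolute constant $c_1$ with the following property. If Assumption 1 holds and $\epsilon_0:=c_1\Delta A^6/a\le1$, then the Pinning Mechanism is $(\epsilon_0,2^{-A/2})$-differentially private with respect to $\Delta$-closeness.

*Proof.* Let $W$ and $W'$ differ only in the rows in $D$, where $|D|\le2$. Fix an output that satisfies the conclusions of Lemma 4 for $W$. It suffices to bound the log-ratio of its two densities by $\epsilon_0$. For large $c_1$, we have $3A\Delta\le1$ and $\Delta\le A\sigma$.

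Fix a round $t<T$, drop the index $t$, and write $C=C_{t-1}$. Primes denote quantities computed from $W'$ and the same earlier outputs. Closeness gives $x'\approx_\Delta x$ and $h'\approx_{3\Delta}h$. Let $g(j)=\sum_{d\in D}h(j,d)$. The kernel $K_{C\cup D}$ does not involve the changed rows, so (1) gives

$$|x'_j-x_j|\le(e^\Delta-1)\sum_{d\in D\setminus C}K_{C\cup D}(j,d)x_d\le2\Delta g(j)x_j.\tag{5}$$

Similarly, for $v\notin C$,

$$K_{C\cup v}(j,v)=K_{C\cup v\cup D}(j,v)+\sum_{d\in D\setminus(C\cup v)}K_{C\cup v\cup D}(j,d)K_{C\cup v}(d,v),$$

and only the last factor can change. Together with (5), this yields

$$|h'(j,v)-h(j,v)|\le O(\Delta)\Big(\sum_{d\in D}h(j,d)h(d,v)+g(j)h(j,v)+h(j,v)g(v)\Big).$$

Let $\omega=q+\mathbb 1_S$. Multiply by $\omega(v)$ and sum over $j$ and $v$. Use $\mu\le4s$ throughout, the first bound in (2) for the first two terms, and the second bound in (2) for the third. We find

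$$\sum_v\omega(v)|\mu'(v)-\mu(v)|=O(\Delta Ms).\tag{6}$$

For $v\notin C$, let $\lambda(v)=|\log(q'(v)/q(v))|$. Then $\lambda(v)\le A|\log(\mu'(v)/\mu(v))|\le3A\Delta$. If $v$ is not light, then also $\lambda(v)=O(A|\mu'(v)-\mu(v)|/s)$. The light vertices have total $\omega$-weight at most one, so (6) gives $\sum_v\omega(v)\lambda(v)=O(AM\Delta)$.

In the log-ratio, a selected vertex contributes at most $\lambda(v)$. Since $q,q'\le1/2$, an unselected vertex contributes at most $2|q(v)-q'(v)|\le4q(v)\lambda(v)$. Thus the choice of $S$ contributes $O(AM\Delta)$.

For $v\in S$, the law of $\log y_v$ is shifted by $|\log(x'_v/x_v)|\le\Delta\le A\sigma$. By Lemma 4(ii), the observed value lies in both supports. By (5) and (2), the values contribute at most

$$\frac1\sigma\sum_{v\in S}O(\Delta g(v))=O(M\Delta/\sigma).$$

No vertex is left in round $T$. The total is $O(TM\Delta(A+1/\sigma))=O(\Delta A^6/a)$. □

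## IV. Shortcut Mechanism for Absorption Probabilities

This section solves Problem 1. We first remove recurrence from the chain, then bound the effect of unbiased noise, and then assemble the mechanism.

### A. Removing Recurrence

Let $F=C_0\subseteq C_1\subseteq\dots\subseteq C_T=[n]$ and $S_t=C_t\setminus C_{t-1}$. Let $\bar h_t(z,v)=\mathbb P_z[\tau_v<\tau_{C_{t-1}}]$ for the chain $P$. Suppose that, for all $t$ and $z$,

$$\sum_{v\in S_t}\bar h_t(z,v)\le M,\qquad\sum_{v\in S_t}\bar h_t(v,z)\le M.\tag{7}$$

Set $\theta=1/(4T^2M)$. Suppose that each $v\in S_t$ has a region $B_v$ with

$$\{z:\bar h_t(z,v)\ge\theta\}\subseteq B_v\subseteq\{z:\bar h_t(z,v)\ge\theta/4\}.\tag{8}$$

Then $v\in B_v$ and $B_v\cap C_{t-1}=\emptyset$. Let $p_v$ be the law of the first state outside $B_v$ for the chain started at $v$. The *shortcut chain* $Y$ jumps from $v\notin F$ according to $p_v$ and stops on $F$. It is $X$ observed at successive stopping times. The regions avoid $F$, so the absorption matrix of $Y$ is $H$.

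**Lemma 6.** Under (7) and (8), each state lies in at most $4TM/\theta$ regions. From any $z\notin F$, the shortcut chain returns to $z$ with probability at most $1/2$.

*Proof.* The first claim follows from the first bound in (7) and the second inclusion in (8).

For $v\in S_t$, let $u_v$ be the probability that $Y$, started at $z$, first enters $C_t$ at $v$. On this event $X$ avoids $C_{t-1}$ until it reaches $v$. Hence $u_v\le\bar h_t(z,v)$, and clearly $\sum_{v\in S_t}u_v\le1$. Let $r_v=\sum_kp_v(k)\bar h_t(k,z)$.

Suppose that $Y$ returns to $z$, and let $t$ be the smallest batch index on this loop. Then $X$ avoids $C_{t-1}$ throughout the loop. So $Y$ first enters $C_t$ at some $v\in S_t$, and after the next jump $X$ hits $z$ before $C_{t-1}$. By the strong Markov property, the return probability is at most $\sum_t\sum_{v\in S_t}u_vr_v$.

We bound $u_vr_v$ in two ways. For $k\notin B_v$, we have $\bar h_t(k,z)\bar h_t(z,v)\le\bar h_t(k,v)<\theta$, and hence $u_vr_v\le\theta$. Also, $r_v\le\bar h_t(v,z)$, because $B_v$ avoids $C_{t-1}$. Taking the geometric mean of the two bounds, and then using Cauchy–Schwarz and (7), we find

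$$\sum_{v\in S_t}u_vr_v\le\sum_{v\in S_t}\sqrt{\theta\,u_v\,\bar h_t(v,z)}\le\sqrt{\theta M}=\frac1{2T}.$$

Summing over $t$ completes the proof. □

### B. Unbiased Noise

The shortcut chain may still make many jumps, so we need a bound that does not depend on their number. The next proof uses the tensorization of strong data processing inequalities, which goes back to [16].

**Lemma 7.** Let $p_1,\dots,p_m$ be distributions on finite sets. Let $\omega_1,\dots,\omega_m$ be independent random distributions with $\mathrm E[\omega_l]=p_l$ and $|\omega_l-p_l|\le\kappa p_l$ entrywise. Let $\Phi$ and $\tilde\Phi$ be the probabilities of a fixed event $E$ under $\bigotimes_lp_l$ and $\bigotimes_l\omega_l$. Then

$$\mathrm E|\tilde\Phi-\Phi|\le2\kappa\,\Phi\sqrt{\log(1/\Phi)},$$

where the right side is zero if $\Phi=0$.

*Proof.* We may assume $\Phi>0$. Draw $U_l\sim\omega_l$ independently. Let $\mathsf P$ be the law of $(\omega,U)$, and let $\mathsf Q$ be $\mathsf P$ conditioned on $U\in E$. Then $\mathrm{KL}(\mathsf Q_U\|\mathsf P_U)=\log(1/\Phi)$, and $\mathsf Q_\omega$ has density $\tilde\Phi/\Phi$ with respect to $\mathsf P_\omega$.

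Under both laws, the $\omega_l$ are independent given $U$, with densities $\omega_l(U_l)/p_l(U_l)$ with respect to $\mathsf P_{\omega_l}$. If the input $U_l$ of this channel has law $\nu$, then its output has density

$$1+\sum_u\big(\nu(u)-p_l(u)\big)\Big(\frac{\omega_l(u)}{p_l(u)}-1\Big),$$

where the sum is over the support of $p_l$. This density is within $\kappa\|\nu-p_l\|_1$ of one. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the output has divergence at most $2\kappa^2\mathrm{KL}(\nu\|p_l)$ from $\mathsf P_{\omega_l}$.

Under $\mathsf Q$, the variables $\omega_l$ and $\omega_{<l}$ are independent given $U_{<l}$. The chain rule and convexity therefore give

$$\mathrm{KL}(\mathsf Q_\omega\|\mathsf P_\omega)\le\sum_l\mathrm E_{\mathsf Q}\,\mathrm{KL}(\mathsf Q_{\omega_l|U_{<l}}\|\mathsf P_{\omega_l})\le2\kappa^2\sum_l\mathrm E_{\mathsf Q}\,\mathrm{KL}(\mathsf Q_{U_l|U_{<l}}\|p_l)=2\kappa^2\log\frac1\Phi.$$

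Pinsker's inequality now gives $\mathrm E|\tilde\Phi/\Phi-1|\le2\kappa\sqrt{\log(1/\Phi)}$. □

### C. Shortcut Mechanism

Fix $b,\epsilon\in(0,1]$ and $\delta,\beta,\zeta\in(0,1/2]$. Let $c_0$ be a large absolute constant, and let $c$ be large in terms of $c_0$. Set

$$L=\log\frac n{\delta\beta\zeta},\qquad\alpha=\frac{c\,bL^{17}}\epsilon,\qquad A=\lceil c_0L\rceil,\qquad a=\frac{\alpha\theta}{100},\qquad\rho=\frac\theta{8M},\qquad\zeta'=\frac\zeta{16n}.\tag{9}$$

Here $T=A^2$, $M=250A$ and $\theta=1/(1000A^5)$, as before. Every call to the Pinning Mechanism uses the parameters $A$ and $a$ and fresh randomness.

**Definition 5** (Shortcut Mechanism). Given $P$ and a public stopping set $F$, do the following.

1. *Batches.* Run the Pinning Mechanism on $([n],P,F,\mathbb 1)$. Keep the sets $S_t$ and $C_t$.

2. *Regions.* For each $t$, perform $\lceil2A/\rho\rceil$ tests. A test draws $J\subseteq S_t$ by including each element independently with probability $\rho$. It runs the Pinning Mechanism on $P$ with boundary $C_{t-1}\cup J$, using the value $1$ on $C_{t-1}$ and $2$ on $J$. For $v\in S_t$, let $B_v$ consist of those $z\notin C_{t-1}$ that have $y_z\ge1+3\theta/4$ in every test with $v\in J$. If some state lies in more than $4TM/\theta$ regions, stop and output a fixed matrix.

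3. *Exit distributions.* For each $v\notin F$, form a system whose vertices are a new vertex $\star$ and the states that the chain from $v$ can visit up to and including its exit from $B_v$. Set $W_{v\star}=1$, set $W_{jk}=P_{kj}$ for states $j$ and $k\in B_v$, and let all other entries vanish. The boundary is $\{\star\}$, with value $1$. Run the Pinning Mechanism twice, and let $y,y^\circ$ be the outputs restricted to the states outside $B_v$. Set
$$\tilde p=y+(1-\|y\|_1)\,\frac{y^\circ}{\|y^\circ\|_1}.\tag{10}$$
Repeat this independently to obtain $\tilde p_{v,k,\ell}$ for all $k,\ell\in[A]$.

4. *Evaluation.* On its $k$th visit to $v\notin F$, walk $\ell$ jumps according to $\tilde p_{v,k,\ell}$. It stops on $F$, and it fails if it visits a state more than $A$ times. Let $\Phi_\ell(i,j)$ be its probability of stopping at $j$ when started at $i$. Estimate these probabilities using $\lceil A/\zeta'^2\rceil$ simulations for each $i$ and $\ell$. Take entrywise medians over $\ell$, normalize the rows, and output the result $\tilde H$. A zero row is replaced by a fixed distribution. ◊

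### D. Privacy and Accuracy

**Theorem 1.** Let the parameters be as in (9), and suppose that $\alpha\le1$. The Shortcut Mechanism is $(\epsilon,\delta)$-differentially private under $b$-adjacency, and it runs in time polynomial in $n$, $L$ and $1/\zeta$. For every stochastic matrix $P$ with stopping set $F$, with probability at least $1-\beta$,

$$|\tilde H(i,j)-H(i,j)|\le\alpha H(i,j)+\zeta\qquad\text{for all }i\in[n],\ j\in F.$$

*Proof.* Every system has at most $n+1$ vertices, so Assumption 1 holds. There are polynomially many calls, and each simulated walk makes at most $nA$ jumps. This gives the running time.

*The batches and regions.* The solution in Step 1 is $\mathbb 1$, so the associated chain is $P$ itself. By Lemma 4, (7) holds except with probability $2^{-A/2}$.

In a test, the solution at $z$ is $1+\mathbb P_z[\tau_J<\tau_{C_{t-1}}]$. By Lemma 3, $y_z$ is within $4a<\theta/8$ of it. If $v\in J$, then

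$$\bar h_t(z,v)\le\mathbb P_z[\tau_J<\tau_{C_{t-1}}]\le\bar h_t(z,v)+\sum_{v'\in J\setminus v}\bar h_t(z,v').$$

So the first inclusion in (8) always holds, and in particular $v\in B_v$.

Now suppose that (7) holds and $\bar h_t(z,v)<\theta/4$. The last sum above has mean at most $\rho M=\theta/8$, and it is independent of whether $v\in J$. With probability at least $\rho/2$, we therefore have $v\in J$ and a sum of at most $\theta/4$. Such a test excludes $z$ from $B_v$. Hence (8) holds for all $v$, except with probability $n^2e^{-A}$. In that case, Lemma 6 shows that the mechanism does not stop in Step 2.

*The exit distributions.* The solution in Step 3 is the expected number of visits to each state up to and including the exit. Outside $B_v$, it equals $p_v$. The entries of (10) sum to one. Since $y^\circ$ is independent of $y$ and $\mathrm E\|y\|_1=1$, Lemma 3 gives

$$\mathrm E[\tilde p]=p_v,\qquad|\tilde p-p_v|\le(e^a-1)(1+e^{2a})p_v\le3a\,p_v.\tag{11}$$

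In particular, $\tilde p$ is a distribution.

*Accuracy.* Condition on outputs of Steps 1 and 2 that satisfy (7) and (8). Define $\Phi(i,j)$ as in Step 4, but using the true laws $p_v$. By Lemma 6, a given state is visited more than $A$ times with probability at most $2^{-A}$. Therefore $H-n2^{-A}\le\Phi\le H$ entrywise.

We may draw the jump for each pair $(v,k)$ in advance. Stopping at $j$ from $i$ is then a fixed event of these independent draws, so Lemma 7 applies with $\kappa=3a$. Note that $\Phi\sqrt{\log(1/\Phi)}\le\sqrt A(\Phi+e^{-A})$. By Markov's inequality, for each $i,j,\ell$, with probability at least $9/10$,

$$|\Phi_\ell(i,j)-H(i,j)|\le60a\sqrt A\,\big(H(i,j)+e^{-A}\big)+n2^{-A}\le\frac\alpha8H(i,j)+\zeta'.$$

These events are independent over $\ell$. By Hoeffding's inequality, more than half of them hold, except with probability $e^{-A/4}$. Each simulated estimate is within $\zeta'$ of $\Phi_\ell(i,j)$, except with probability $2e^{-2A}$. For large $c_0$, all the failure probabilities so far sum to at most $\beta$.

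Outside these failures, each median is within $\alpha H(i,j)/8+2\zeta'$ of $H(i,j)$. Each row sum is then within $(\alpha+\zeta)/8\le1/4$ of one. After normalization, the error is at most

$$\frac43\Big(\frac\alpha4H(i,j)+2\zeta'+\frac\zeta8\Big)\le\alpha H(i,j)+\zeta.$$

*Privacy.* Let $P$ and $P'$ be $b$-adjacent, with changed row $d$. Given the earlier outputs, we claim that the two systems in each call are $4b$-close.

In Steps 1 and 2, one row changes, and $K_C(j,u)=w_{[n]\setminus C}(j,u)$ for $j\notin C$. In Step 3, the vertex sets agree because the supports do, and at most two rows of $W$ change. There, for $j\notin C$, each nonzero $K_C(j,u)$ equals $w_{B_v\setminus C}(u,j)$ if $u\ne\star$. It equals $\mathbb 1\{j=v\}+w_{B_v\setminus C}(v,j)$ if $u=\star$. In all cases, Lemma 2 proves the claim.

By Lemma 5, each call is $(\epsilon_0,2^{-A/2})$-differentially private with $\epsilon_0=O(bA^{11}/\alpha)$. By the choice of $c$, this is at most an arbitrarily small constant times $\epsilon/A^6$.

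Steps 1 and 2 make $O(A^9)$ calls. In Step 3, the two systems for $v$ are identical unless $d\in B_v$. The check in Step 2 ensures that at most $2A^2\cdot4TM/\theta=O(A^{10})$ calls differ, whether or not (7) and (8) hold. By Lemma 1 with $\delta'=e^{-A}$, Steps 1 and 2 together are $(\epsilon/2,\delta/2)$-differentially private. The same holds for Step 3, given any output of those steps. Step 4 is post-processing. □

**Corollary 1.** Fix a public $\gamma\in[0,1)$. After enlarging $c$, and provided $\alpha\le1$, the guarantees of Theorem 1 hold for every stochastic matrix $P$ with $R_\gamma(P)$ in place of $H$. In particular, with probability at least $1-\beta$, the output $\tilde R$ satisfies

$$\|\tilde Rf-R_\gamma(P)f\|_\infty\le(\alpha+n\zeta)\|f\|_\infty\qquad\text{for all }f\in\mathbb R^n.$$

*Proof.* Add an absorbing copy of each state. From $i$, move to its copy with probability $1-\gamma$, and move to $j$ with probability $\gamma P_{ij}$. This preserves adjacency, and the absorption matrix from the original states is $R_\gamma(P)$. □

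**Remark 1.** Suppose that up to $r\le n$ rows may each change as in Definition 1. By Lemma 1, it suffices to run the mechanism with parameters $(\epsilon/r,\delta/(3r))$. This multiplies $\alpha$ by $O(r)$, and the new value must again be at most one.

## V. Releasing One Stochastic Matrix

We now solve Problem 2. The horizon enters the error only through its logarithm.

**Theorem 2.** Fix $b,\epsilon\in(0,1]$, $\delta,\beta\in(0,1/2]$ and a horizon $\mathcal T\ge2$. For a large absolute constant $c'$, suppose that

$$\alpha':=\frac{c'b}\epsilon\log^{18}\frac{n\mathcal T}{\delta\beta b}\le1.$$

There is a mechanism, $(\epsilon,\delta)$-differentially private under $b$-adjacency, that outputs a stochastic matrix $\tilde P$ with the following properties. For every $P$, with probability at least $1-\beta$, we have $\tilde P\approx_{\alpha'}P$ and

$$\|R_\gamma(\tilde P)-R_\gamma(P)\|_\infty\le\alpha'\qquad\text{for all }\gamma\in[0,1-1/\mathcal T].\tag{12}$$

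If $P$ is irreducible and $\|Z\|_\infty\le\mathcal T/4$, then on the same event (12) holds for all $\gamma\in[0,1)$, and

$$\|\tilde\pi-\pi\|_1\le\alpha',\qquad\|\tilde Z-Z\|_\infty\le\alpha'\|Z\|_\infty.$$

*Proof.* The case $\gamma=0$ is trivial. Otherwise write $\gamma=1/(1+\lambda)$ and $Q_\lambda=R_\gamma(P)=\lambda(\lambda I+I-P)^{-1}$.

Let $k_0=\lceil\log_2\mathcal T\rceil$, and split $\epsilon,\delta,\beta$ equally among $k_0+2$ releases. The first adds Laplace noise to the logarithms of the nonzero entries of $P$, which have 1-norm sensitivity at most $2b$. The others apply Corollary 1 with $\zeta=b/(2n)$ at $\lambda=2^{-k}$, for $0\le k\le k_0$. With probability at least $1-\beta$, all log-entries, and all these resolvents in $\|\cdot\|_\infty$, have error at most a public bound

$$e_0=O\Big(\frac b\epsilon\log^{18}\frac{n\mathcal T}{\delta\beta b}\Big).$$

Let $\tilde P$ be the first rational stochastic matrix, in a fixed enumeration, that has the support of $P$ and matches all the releases within $2e_0$. If there is none, output a fixed matrix. This is post-processing. On the event above, a match exists by continuity, and its log-entries and these resolvents are within $e_1=3e_0$ of the true ones.

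For $\lambda\ge1$, the identity $\tilde Q_\lambda-Q_\lambda=\lambda^{-1}\tilde Q_\lambda(\tilde P-P)Q_\lambda$ gives error $O(e_1)$. For $\lambda=q\lambda_0$ with $0<q\le1$, the resolvent identity gives

$$Q_\lambda=\sum_{m\ge1}q(1-q)^{m-1}Q_{\lambda_0}^m.\tag{13}$$

At a released value $\lambda_0$, we have $\|\tilde Q_{\lambda_0}^m-Q_{\lambda_0}^m\|_\infty\le me_1$, so the error in (13) is at most $e_1/q$. Every $\lambda\in[2^{-k_0},1]$ has such a representation with $q\ge1/2$. This proves (12).

Now suppose that $P$ is irreducible and $\|Z\|_\infty\le\mathcal T/4$. Since $\|Z\|_\infty\ge1$, some released $\lambda_0$ satisfies $1/8\le\lambda_0\|Z\|_\infty\le1/4$. Write $Q=Q_{\lambda_0}$. From $(I-P)Q=\lambda_0(I-Q)$ and $Z(I-P)=I-\Pi$, we find

$$Q-\Pi=\lambda_0Z(I-Q)=\lambda_0(Z-\Pi)(I-Q+\Pi).\tag{14}$$

Thus $\|Q-\Pi\|_\infty\le1/2$. Since $(\tilde Q-Q)\Pi=0$, the difference

$$\tilde Q^m-Q^m=\sum_{k=0}^{m-1}\tilde Q^{m-1-k}(\tilde Q-Q)(Q-\Pi)^k$$

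has norm at most $2e_1$. By (13), this covers all $\lambda\le\lambda_0$. Letting $\lambda\to0$ gives $\|\tilde\pi-\pi\|_1\le2e_1$.

Finally, $\tilde Q-\tilde\Pi$ is within $3e_1$ of $Q-\Pi$, so its norm is at most $3/4$ for large $c'$. By (14), $\lambda_0(Z-\Pi)=\sum_{m\ge1}(Q-\Pi)^m$, and likewise for $\tilde P$. The two series differ by at most $3e_1\sum_mm(3/4)^{m-1}=48e_1$. Hence $\|\tilde Z-Z\|_\infty=O(e_1)\|Z\|_\infty$. □

We do not claim that $\tilde P$ can be found in polynomial time.

## VI. Lower Bounds

This section solves Problem 3. A mechanism is *row-wise* if it applies an independent $(\epsilon,\delta)$-differentially private randomizer to each row and then post-processes the results in any way. The Matrix Dirichlet Mechanism has this form. Part (ii) below adapts the lower bound for locally private sums [17].

**Theorem 3.** Let $b,\epsilon\in(0,1]$ and $\delta\le\epsilon/30$, and let $n=3m+1$ be sufficiently large. Let $\mathrm{err}=\max_{i,j}|\tilde H(i,j)-H(i,j)|$. The following hold even on birth–death chains whose nonzero entries are at least $1/8$.

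(i) Every mechanism that is $(\epsilon,\delta)$-differentially private when up to $r\in[n]$ rows change as in Definition 1 has $\mathrm{err}=\Omega(\min\{1,rb/\epsilon\})$ with probability at least $1/8$ on some input.

(ii) Every row-wise mechanism has $\mathrm{err}=\Omega(\min\{1,b\sqrt n\})$ with probability at least $1/2$ on some input.

*Proof.* Use the states $0,\dots,3m$ and $F=\{0,3m\}$. An interior state $k$ holds with probability $1/2$, and otherwise it moves left or right with odds $e^{\phi_k}:1$. Here $|\phi_k|\le1$, and $\phi_k=0$ unless $m<k\le2m$. Changing one $\phi_k$ by at most $b$ gives a $b$-adjacent matrix.

Let $\Sigma_k=\phi_1+\dots+\phi_k$ and $\Sigma=\Sigma_{2m}$. The gambler's ruin formula gives

$$H(i,3m)=\frac{\sum_{k=0}^{i-1}e^{\Sigma_k}}{\sum_{k=0}^{3m-1}e^{\Sigma_k}},\qquad\text{so}\qquad\Sigma=\log\frac{H(2m,0)}{H(m,3m)}.$$

If all $|\Sigma_k|\le2$, both entries in the last ratio are at least $e^{-4}/3$. Clipping their estimates from below at this value gives an estimator $\hat\Sigma$ with $|\hat\Sigma-\Sigma|\le6e^4\,\mathrm{err}$. We also note that two laws that satisfy Definition 2 with parameters $(1,1/10)$ have total variation distance at most $1-0.9/e<3/4$.

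(i) Let $r'=\min\{r,m\}$. Compare $\phi=0$ with the input that has $\phi_k=\min\{\lfloor1/\epsilon\rfloor b,1/r'\}$ at $r'$ of the middle states. These inputs are joined by $\lfloor1/\epsilon\rfloor$ adjacent steps. By Lemma 1, their output laws are within $3/4$ in total variation. Their values of $\Sigma$ differ by $\Omega(\min\{1,rb/\epsilon\})$. On one of them, $\hat\Sigma$ errs by at least half of this gap with probability at least $1/8$.

(ii) Let $b'=\min\{b,m^{-1/2}\}$, and choose the middle $\phi_k$ independently and uniformly from $\{\pm b'/2\}$. By Kolmogorov's inequality, all $|\Sigma_k|\le2$ with probability at least $15/16$.

By the total variation bound, each randomizer can be realized so that, with probability $1/4$, it ignores its input. Reveal which randomizers did so, together with all the other signs. For large $m$, at least $m/8$ signs stay hidden with probability at least $15/16$, and they remain independent and uniform. The conditional law of $\Sigma$ then has atoms of mass at most $\sqrt{8/m}$, spaced $b'$ apart. So $|\hat\Sigma-\Sigma|\le b'\sqrt m/40$ has conditional probability at most $(\sqrt m/20+1)\sqrt{8/m}\le1/4$.

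Thus $\mathrm{err}=\Omega(b'\sqrt m)$ with probability above $1/2$ on a random input, and hence on some fixed input. □

For example, take $b=n^{-1/2}$, $\epsilon=1$ and $\delta=\beta=\zeta=n^{-2}$. Every row-wise mechanism then has constant error on some chain. For large $n$, the Shortcut Mechanism has error $O(n^{-1/2}\log^{17}n)$ on every chain, and this is optimal up to the logarithmic factor.

## VII. Conclusion

Under the adjacency relation of Definition 1, and when $b/\epsilon$ is below an inverse polylogarithm, all absorption probabilities of a Markov chain can be released at a polylogarithmic multiple of the cost of one transition probability. The same holds for all value functions at a fixed discount factor. Row-wise perturbation cannot achieve this. The constants and exponents here are large, so the improvement is asymptotic, and we report no simulations. Open problems include reducing them, finding the matrix of Theorem 2 efficiently, and allowing the stopping set to be chosen after the release.
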